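# Safe Coverage Control with Expendable Agents: The Optimal Trade-off between Time, Team Size and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single robot does not survive a safety violation, but a team does. We ask how many rounds $N$ agents need for coverage control under an unknown constraint when up to $K$ of them may be lost. For any kernel and graph, we show that $K$ losses reduce the sequential part of safe exploration as much as dividing the norm bound $B$ by $\sqrt K$. At safety margin $\epsilon$, large teams achieve a kernel-independent number of rounds exactly when $K$ is at least of order $B^2/\epsilon^2$. For Matérn constraints in the plane, we determine the minimax number of rounds, up to logarithms, jointly in the margin, noise, team size, failure probability and loss budget. The case $K=0$ settles the worst-case complexity of planar safe coverage control. In every dimension we also find the optimal number of measurements, which is polynomially below the information-gain rate.

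## 1 Introduction

In safe coverage control, agents must cover an unknown density without entering the region where an unknown constraint is negative. Prajapat et al. [1] introduced this problem and proved that their algorithm SafeMaC solves it in finite time. Their bound for learning the constraint does not improve with the number of agents. They also observe that SafeMaC may, in the worst case, be as slow as mapping the environment first.

This leaves three questions: (*i*) how much time can a *team* save; (*ii*) is coverage inherently cheaper than *mapping*; and (*iii*) what is gained when some agents are *expendable*?

We make three contributions. **Firstly**, we propose Scout, which parallelizes a sequential safe exploration procedure by sending one agent ahead on predicted constraint values. It gives a trade-off between rounds and losses for arbitrary kernels, and we show that this trade-off is tight. **Secondly**, we propose Skeleton, a sequential procedure for Matérn constraints that explores only the faces of a randomly shifted grid. **Finally**, we prove lower bounds showing that their combination is minimax optimal in the plane, and in every dimension once the loss budget is large enough.

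## 2 Problem Statement

**Rounds and losses.** The $N$ agents start at a known seed $x_0$. In each round, a central planner gives every surviving agent a path. An agent whose path meets $\{q<0\}$ is lost, and the planner learns where it left $\{q\ge0\}$. Every other agent measures the constraint $q$ and the density $\rho$ at its endpoint, with independent $\mathcal N(0,\sigma^2)$ noise, $0\le\sigma\le1$. As in [1], we count rounds rather than distance. The loss budget is an integer $K\le N/2$, and $K=0$ is ordinary safety.

**Graph setting.** As in [1], paths lie in a finite undirected graph $V$. The constraint is $L_q$-Lipschitz for a metric $\operatorname{dist}$, and has norm at most $B$ in the RKHS of a kernel bounded by $1$. Let $R_a$ be the smallest set that contains $x_0$ and every neighbour $v$ of the set for which some $z\in R_a$ has $q(z)-L_q\operatorname{dist}(z,v)\ge a$. The task is to visit all of $R_\epsilon$. Coverage on the visited set is then an unconstrained problem, which [1] solves.

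**Matérn setting.** Paths are continuous curves in $\Omega=[0,1]^d$, $d\ge2$. The kernel is Matérn with smoothness $\nu>1$. Its RKHS is the Sobolev space of order $s=\nu+d/2$, so we assume $\|q\|_{H^s(\mathbb R^d)}\le B$, and also $q(x_0)\ge\epsilon$. Now $R_a$ is the path component of $x_0$ in $\{x\in\Omega:q(x)\ge a\}$. The density is any measurable $\rho:\Omega\to[0,1]$.

Let $D_r(X)$ be the union of the balls of radius $r$ centred in $X$, and let $F(X;R)=\int_{R\cap D_r(X)}\rho$. A run *succeeds* if at most $K$ agents are lost and the final positions $X$ of the survivors satisfy
$$F(X;R_0)\ \ge\ \Big(1-\frac1e\Big)\sup_{X'\subset R_\epsilon,\ |X'|\le N-K}F(X';R_\epsilon)-\epsilon_\rho .$$
Let $T^\star$ be the least number of rounds in which some randomized algorithm succeeds with probability at least $1-\delta$ on every instance.

**Conventions.** In the Matérn setting, we fix $r\le1/20$ and a positive $\epsilon_\rho$ of at most half the volume of a sensing ball. We take $\epsilon$ small and $\epsilon^{C_0}\le\delta\le1/8$ for any fixed $C_0$. Constants $c,C$ and the symbols $\lesssim,\asymp$ may depend on $d,\nu,B,r,\epsilon_\rho,C_0$. The symbols $\tilde O,\tilde\Theta$ also hide powers of $L=\log(1/\epsilon)$. In the graph setting, constants are absolute and $\tilde O$ hides $\log(|V|/\delta)$.

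## 3 Background

**Information capacity.** Consider the Gaussian process with the given kernel and noise variance $\eta$. Let $\Gamma(\eta)$ be the length of the longest sequence in which each point has posterior variance above $\eta$ given its predecessors. Each such point adds at least $\frac12\log2$ to the information gain. Note that $\Gamma(\eta)=0$ for $\eta\ge1$.

**Sobolev spaces.** Throughout, "polynomial" means a polynomial of degree less than $s$. We use four standard facts.

- **(S1)** On a cube $Q\subset\mathbb R^j$ of side $t$, with $s>j/2+1$, some polynomial $P$ satisfies $\sup_Q(|f-P|+t|\nabla f-\nabla P|)\lesssim t^{s-j/2}|f|_{H^s(Q)}$. This is the Bramble–Hilbert lemma [9] with Sobolev embedding.
- **(S2)** For cubes with disjoint interiors, $\sum_Q|f|^2_{H^s(Q)}\lesssim\|f\|_{H^s}^2$.
- **(S3)** By Plancherel's theorem, $\int\|f(\cdot,y)\|^2_{H^s(\mathbb R)}\,dy\lesssim\|f\|^2_{H^s(\mathbb R^d)}$.
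- **(S4)** If $f$ is supported on volume $v$ and $|\partial^\beta f|\lesssim ah^{-|\beta|}$ for $|\beta|\le\lceil s\rceil$, with $h\le1$, then $\|f\|_{H^s}^2\lesssim a^2vh^{-2s}$, by interpolation.

**Local regression.** Rescale a cube to the unit cube and let $\phi(x)$ list the monomials. For data $(x_i,y_i)$, put
$$A=\epsilon^4I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad \mu(x)=\phi(x)^\top A^{-1}\sum_i\phi(x_i)y_i,\qquad \omega(x)^2=\phi(x)^\top A^{-1}\phi(x).$$
We add data only where $\omega\ge1$. Each addition at least doubles $\det A$, so a model holds $O(L)$ points.

Suppose that $q$ is within $a\in[\epsilon^2,1]$ of a polynomial on the cube, and that the labels are within $a$ of $q$. The polynomial has bounded coefficients, so Cauchy–Schwarz gives
$$|\mu(x)-q(x)|\le C\sqrt L\,a\,(1+\omega(x)).\tag{1}$$

## 4 Scout and Skeleton

### 4.1 Scout: trading agents for rounds

**Probing procedures.** A *probing procedure* is a deterministic algorithm that repeatedly names a point, together with a route to it from $x_0$, and receives a number. A run is *accurate* if every answer is within a tolerance $\kappa$ of $q$. The procedure is *$W$-safe* if every accurate run uses only safe routes and ends within $W$ probes. A *predictor* either guesses $q(x)$ or abstains.

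**Algorithm 1 (Scout).** Fix $\kappa'\le\kappa$ and $b=\lceil N/(1+\sigma^2/\kappa^2)\rceil$. Repeat the following step until the procedure ends.

1. *Guess.* Starting from the committed answers, simulate up to $b$ further probes, using predictions as answers. Stop at the first abstention, and include that probe.
2. *Scout.* Send one agent along all these routes in order, returning to $x_0$ between them.
3. *Check.* In parallel, estimate $q$ to accuracy $\kappa/16$ at the points the scout reached. Commit the predictions in order while they are within $3\kappa/4$ of the estimates. The first abstention or rejected prediction is a *miss*. In the second case it is also a *mistake*.
4. *Correct.* At a miss, estimate $q$ to accuracy $\kappa'$. Commit this value, give it to the predictor, and discard all later guesses.

Only scouts walk on untested routes, so a step loses at most one agent.

### 4.2 Skeleton: exploring without mapping

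**Intuition.** If an agent can traverse the whole boundary of a cube, it need not enter the cube to get past it. Moreover, a function of bounded norm hides few small hazards, and a randomly placed boundary is unlikely to meet one.

**Cubes and boxes.** Put $\kappa=\epsilon/L$, $\kappa'=\epsilon/L^2$ and $u=\epsilon/12$. All side lengths below are rounded down to powers of two. Let $w=\epsilon^{1/s}$ and $t_0=(c\kappa')^{1/\nu}$, where $c$ is small enough that (S1) has error at most $\kappa'$ at side $t_0$. Since $\nu>1$, we have $t_0\ge\epsilon$.

*Boxes* belong to the fixed dyadic grids of $\Omega$. *Cubes* belong to the dyadic grids shifted by a uniform $\xi\in[0,w)^d$, have side $t\in[t_0,w]$, and meet $\Omega$. Both are closed.

**Patches.** Given a failure parameter $\delta_1$, set
$$h_t=\max\{t_0,\ (c\,\delta_1\kappa'^2t/L)^{1/(2\nu+1)}\}\le t .$$
The *patches* of a cube of side $t>t_0$ are the intersections of its facets with the boxes of side $h_t$. A cube $Q$ of side $t_0$ has the single patch $Q\cap\Omega$. Each patch $P$ has its own local regression $(\mu_P,\omega_P)$, on its box in the first case and on $Q$ in the second.

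Take the union of $\{x_0\}$ and all sets $\{x\in P:\mu_P(x)\ge u(1+\omega_P(x))\}$ obtained so far. The *pessimistic set* $S$ is the path component of $x_0$ in this union. It is closed, because the union is closed and semialgebraic. All routes lie in $S$.

**Algorithm 2 (Skeleton).** The inputs are a set $Z$ of $O(L)$ targets and a fixed finite partition of $\Omega$ into *cells*. Initially the leaves are the cubes of side $w$.

1. While some patch $P$ contains a point $x\in S$ with $\omega_P(x)\ge1$, probe $x$ and add the answer to the data of $P$.
2. Look for a leaf of side greater than $t_0$ that either meets $Z\cup\{x_0\}$, or has patches $P,P'$ and points $x\in S\cap P$, $x'\in S\cap P'$ with $\mu_P(x)\ge10u$ and $\mu_{P'}(x')\le2u$. If there is one, replace it by its children and return to step 1.
3. Probe each target in $S$, and one point of $S$ in each cell that meets $S$.

## 5 Analysis

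**Arbitrary kernels.** Our first result holds in the graph setting.

**Theorem 1.** *Let $\Gamma=\Gamma\big((K+1)\epsilon^2/(64B^2)\big)$.*

*(a) There is an algorithm that, with probability at least $1-\delta$, visits all of $R_\epsilon$, loses at most $K$ agents, and uses*
$$\tilde O\left(\frac{|R_0|(1+\sigma^2/\epsilon^2)}{N}+(\Gamma+K+1)\Big(1+\frac{\sigma^2(\Gamma+1)}{N\epsilon^2}\Big)\right)$$
*rounds. For large enough $N$, it uses $O(\Gamma+K+1)$ rounds.*

*(b) Let $K+1\le cB^2/\epsilon^2$ and $J\ge C(K+1)$. There are a graph and a kernel with $\Gamma\le CJ$ for which visiting $R_\epsilon$ with at most $K$ losses and probability $7/8$ requires $cJ$ rounds. This holds for every $N$, even without noise.*

Thus $64B^2/\epsilon^2$ expendable agents let a large team finish in $O(B^2/\epsilon^2+1)$ rounds, whatever the kernel and graph. With a sufficiently small constant fraction of that budget, no kernel-independent bound exists.

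**Matérn kernels.** Define
$$n=\epsilon^{-d/s},\qquad M=\epsilon^{-\alpha},\qquad \alpha=\frac d\nu\Big(1-\frac1{2\nu+\max\{d,3\}-2}\Big).$$
In the plane, $n=\epsilon^{-2/(\nu+1)}$ and $M=\epsilon^{-4/(2\nu+1)}=n^{1+1/(2\nu+1)}$.

**Theorem 2 (main result).** *Let $d=2$ and $K\le cM$. Put*
$$\lambda=(K+1)\,\delta^{1/(K+1)},\qquad D=n\cdot\min\Big\{n^{1/(2\nu)},\ \max\big\{1,(n/\lambda)^{1/(2\nu+1)}\big\}\Big\}.$$
*Then, uniformly in $N,K,\sigma$ and $\delta$,*
$$T^\star=\tilde\Theta\left(\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)D+\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\frac MN\right).$$

**Theorem 3.** *Let $d\ge2$ and $K\le cM$. Suppose that either $K\ge n$, or $\delta$ is fixed and $N\le1+\sigma^2/\epsilon^2$. Then*
$$T^\star=\tilde\Theta\left(n+\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\frac MN\right).$$

The upper bounds hold with $1$ in place of $1-1/e$. The lower bounds hold for a known smooth density. We now return to the three questions.

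**Team size.** In the plane with $K=0$, the speedup is linear up to $N\approx\sigma^2/\epsilon^2$ and then stops.

**Mapping.** For fixed $\sigma>0$ and $\delta$, the optimal number of measurements is $\tilde\Theta(\epsilon^{-2-\alpha})$. This is polynomially below the information-gain rate $\epsilon^{-2-d/\nu}$, which solves $t=\gamma_t/\epsilon^2$ for the maximum information gain $\gamma_t$. Take $d=2$ and $\nu=5/2$, as in the experiments of [1]. The published bound [4] then has exponent $14/3$, the information-gain rate has $14/5$, and the true exponent is $8/3$.

**Losses.** In the plane with $K=0$, confidence costs a polynomial factor $\delta^{-1/(2\nu+1)}$ until $D$ saturates. The first few spare agents replace $\delta$ by $\delta^{1/(K+1)}$. Further ones divide the time of a large team by $K^{1/(2\nu+1)}$, down to a floor of $n$ rounds. At fixed $\delta$, no budget below $cM$ saves more than logarithmic factors in measurements.

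Appendices A–C prove the upper bounds. Appendix D proves the lower bounds using two kinds of environment: a long wall with one hidden door, and a long corridor with hidden hazards.

## 6 Related work

**Safe exploration and coverage.** Pessimistic expansion goes back to [2], and its goal-oriented form to [3]. The bounds in [1,3] require $t/(\beta_t\gamma_t)\gtrsim|R_0|/\epsilon^2$, where the confidence parameter $\beta_t$ is of order $\gamma_t$. The factor $|R_0|$ is removed in [4]. A lower bound for the related problem of learning dynamics is obtained in [5] by reduction from bandit optimization. Coverage regret along paths is studied in [6]. Path planning under the risk of losing a robot is studied in [19].

**Kernel bandits and level sets.** For optimization, the information-gain rate is optimal [7,8]. Our change-of-measure arguments follow that literature, but the instances differ, since an isolated bump barely affects coverage. Local models on adaptive partitions appear in [16,17], and [18] determines the complexity of approximating level sets of Hölder functions.

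**Borrowed techniques.** Scout is a form of speculative execution, as in [11]. Its predictors trade mistakes against abstentions, as in [10]. Skeleton combines cell subdivision from motion planning [14] with random shifts [13]. Counting cells by their Sobolev energy follows Birman and Solomjak [15].

## 7 Conclusion

We have determined what team size and expendable agents are worth in planar safe coverage control, and given a tight trade-off for general kernels. Some regimes remain open: $K>cM$, and, for $d\ge3$, the case $K<n$ with large teams or vanishing $\delta$. Our results assume a common seed, treat $\epsilon_\rho$ as a constant, and do not charge for computation or distance travelled.

# Appendix

## A Proof of Theorem 1(a) (Scout)

An estimate of accuracy $a$ averages $\tilde O(1+\sigma^2/a^2)$ fresh measurements. By a union bound, all estimates have their stated accuracy with probability at least $1-\delta/3$. Appendices A–C work on this event.

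**Lemma 1.** *Let the procedure be $W$-safe. Suppose that, for all estimates of the stated accuracy, the misses comprise at most $U$ abstentions and $E$ mistakes. If at least $N/2$ agents remain available, Scout completes an accurate run, visits all its probe points, loses at most $E$ agents, and uses*
$$\tilde O\left(\frac{W(1+\sigma^2/\kappa^2)}N+(U+E+1)\Big(1+\frac{\sigma^2}{N\kappa'^2}\Big)\right)$$
*rounds. Every mistake has true error greater than $2\kappa/3$.*

*Proof.* An accepted prediction has error at most $13\kappa/16$, and a rejected one has error above $11\kappa/16$. In particular, the committed run is accurate.

If a scout is lost on some route, the simulated run leading to that route was not accurate. Hence a prediction at a point the scout had already reached has error above $\kappa$, and the step ends in a mistake.

Every step but the last commits $b$ probes or ends in a miss. Checking takes $\tilde O(b(1+\sigma^2/\kappa^2)/N)$ rounds, and correcting takes $\tilde O(1+\sigma^2/(N\kappa'^2))$. Summing over the steps gives the bound. ∎

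**The procedure.** Take $\kappa=\epsilon/2$. Grow a set from $x_0$, probing each member once. Add a neighbour $v$ when some member $z$ with answer $y$ satisfies $y-\epsilon/2\ge L_q\operatorname{dist}(z,v)$. In an accurate run the set stays inside $R_0$ and finally contains $R_\epsilon$. So this procedure is $|R_0|$-safe.

**The predictor.** Let $\eta=(K+1)\epsilon^2/(64B^2)$ and $\kappa'^2=\epsilon^2/(144(\Gamma+1))$. Use the GP posterior with noise variance $\eta$, trained on the misses $(x_i,y_i)$. Abstain if the posterior variance exceeds $\eta$, and otherwise predict the mean. Additional data only lower the variance, so $U\le\Gamma$.

Let $\mu_i$ and $v_i$ be the posterior mean and variance at $x_i$ before it is added. The ridge regression identity [12] states that
$$\sum_i\frac{(y_i-\mu_i)^2}{\eta+v_i}=\min_f\Big(\|f\|^2+\frac1\eta\sum_i(y_i-f(x_i))^2\Big).$$
At a mistake, $|y_i-\mu_i|>\epsilon/3-\epsilon/12=\epsilon/4$ and $v_i\le\eta$. Taking $f=q$ gives
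$$E\epsilon^2/32\le\eta B^2+(\Gamma+E)\kappa'^2 .$$
Hence $7E\le4.5(K+1)+2$, so $E\le K$. Lemma 1 now gives the claim. For large $N$ we have $b\ge|V|$, and each step takes at most three rounds. ∎

## B Analysis of Skeleton

We show that a random shift makes all local models valid (Lemma 2), that valid models give complete exploration (Lemma 3), and that few cubes are split (Lemma 4).

Call a box *rough* if no polynomial is within $\kappa'$ of $q$ on it. By (S1) and (S2), there are $O(h^{2\nu}/\kappa'^2)$ rough boxes of side $h$, and none if $h\le t_0$. A fixed box of side $h$ meets a hyperplane of the shifted grid of side $t$ with probability at most $dh/t$. Thus
$$\mathbb E\,\#\{\text{rough boxes of side }h\text{ meeting these hyperplanes}\}\lesssim\min\{1,h/t\}\,h^{2\nu}/\kappa'^2.\tag{2}$$
Call the shift *valid* if no patch comes from a rough box.

**Lemma 2.** *The shift is valid with probability at least $1-\delta_1$. For a valid shift, every accurate run has $|\mu_P-q|\le u(1+\omega_P)$ on every patch, and hence $S\subset R_0$.*

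*Proof.* Sum (2), with $h=h_t$, over the $O(L)$ scales for which $h_t>t_0$. Then apply (1) with $a=\kappa$, noting that $C\sqrt L\kappa\le u$ for small $\epsilon$. ∎

For the rest of this section, the shift is valid and the run is accurate. Whenever step 1 finishes,
$$\omega_P<1\quad\text{and}\quad|\mu_P-q|<2u\qquad\text{on }S\cap P.\tag{3}$$

**Lemma 3.** *At termination, $Z\cap R_\epsilon\subset S$, and every point of $R_\epsilon$ is within $\sqrt d\,w$ of $S$.*

*Proof.* Let $z\in R_\epsilon\setminus S$, and let $\gamma:[0,1]\to\Omega$ join $x_0$ to $z$ within $\{q\ge\epsilon\}$. Let $\tau<1$ be the last time at which $\gamma$ is in $S$, and put $x=\gamma(\tau)$. Some leaf $Q$ contains $\gamma(\tau_j)$ for a sequence $\tau_j\downarrow\tau$, and so it contains $x$. By (3), $\mu_P(x)>10u$ for every patch $P$ containing $x$.

If $Q$ had side $t_0$, a convex neighbourhood of $x$ in $Q\cap\Omega$ would lie in $S$, contradicting the choice of $\tau$. So $Q$ is larger. Since it was not split, it avoids $Z\cup\{x_0\}$. No patch meets its interior, so $x\in\partial Q$.

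Again since $Q$ was not split, $\mu_{P'}>2u$ on $S\cap P'$ for every patch $P'$ of $Q$. By (3), the lower bound $\mu_{P'}-u(1+\omega_{P'})$ is strictly positive there. The patches are finitely many closed convex sets, so $S\cap\partial Q$ is relatively open in $\partial Q\cap\Omega$. It is also closed and nonempty.

The set $\partial Q\cap\Omega$ is connected. Indeed, in each of the $d\ge2$ coordinate directions some facet meets $\Omega$, and such facets in different directions intersect within $\Omega$. Therefore $\partial Q\cap\Omega\subset S$.

After time $\tau$, the path avoids $\partial Q$ and so stays in $Q$. Thus $z\notin Z$ and $|z-x|\le\sqrt d\,w$. ∎

Call a cube *mixed* if $q$ takes both a value at most $\epsilon/3$ and a value at least $2\epsilon/3$ on it. By (3), every split cube is mixed or meets $Z\cup\{x_0\}$. Put
$$\Lambda(t)=(t/\epsilon)^{1/(s-1)},\qquad\text{so that}\qquad\Lambda(w)\asymp1/w.$$

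**Lemma 4.** *For $\epsilon\le t\le w$ and every shift, there are $O(L\,t^{1-d}\Lambda(t))$ mixed cubes of side $t$.*

*Proof.* *Reduction to a volume bound.* Discard the cubes with $t^\nu|q|_{H^s(Q)}>c\epsilon$. By (S2), their number is $O(t^{2\nu}/\epsilon^2)$. This is $O(t^{1-d}\Lambda(t))$, because the ratio of the two expressions increases with $t$ and is of order one at $t=w$.

On a remaining mixed cube, take $P$ from (S1) and let $a=\max_i\sup_Q|\partial_iP|$. Then $a\gtrsim\epsilon/t$ and $\sup_Q|q|\lesssim at$. By equivalence of norms on polynomials, some $|\partial_iP|$ is at least $a/2$ on a subcube of side $\gtrsim t$. If $c$ is small, this subcube lies in
$$\mathcal E_i=\{x\in[-1,2]^d:\ |\partial_iq|\ge c'\max\{|q|,\epsilon\}/t\}.$$
It therefore suffices to prove $\operatorname{vol}(\mathcal E_i)\lesssim Lt\Lambda(t)$.

*One line.* Let $f$ be the restriction of $q$ to a line in direction $i$, and put $\theta=c'\epsilon/t$. Suppose that $p$ components of $\{|f'|>\theta/2\}\cap[-1,2]$ meet $\mathcal E_i$. On each of them $f$ is monotone and bounded, so the part in $\mathcal E_i$ has length at most
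$$\frac t{c'}\int\frac{|f'|}{\max\{|f|,\epsilon\}}\lesssim tL .$$

To bound $p$, group these components into blocks of $\lceil s\rceil+1$ consecutive ones. On the convex hull $I$ of a block, no polynomial $P$ has $|f'-P'|<\theta/4$. Otherwise $(P')^2-(3\theta/4)^2$ would change sign $2\lceil s\rceil$ times, which exceeds its degree. So (S1) gives $\theta\lesssim|I|^{s-3/2}|f|_{H^s(I)}$.

Unless $p=O(1)$, there are $\gtrsim p$ blocks with $|I|\lesssim1/p$. Then (S2) gives $\theta^2p^{2s-2}\lesssim\|f\|^2_{H^s}$. In all cases,
$$p\lesssim1+(\|f\|_{H^s}/\theta)^{1/(s-1)}.$$

*All lines.* Integrate over the lines. Since $1/(s-1)\le2$, Jensen's inequality and (S3) give $\operatorname{vol}(\mathcal E_i)\lesssim Lt(1+\theta^{-1/(s-1)})\lesssim Lt\Lambda(t)$. ∎

**Number of probes.** By Lemma 4, a run creates $\tilde O(t^{1-d}\Lambda(t))$ cubes of side $t$. Each has $O((t/h_t)^{d-1})$ patches, and each patch is probed $O(L)$ times. Hence Skeleton is $W$-safe with
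$$W=\tilde O\Big(\max_{t_0\le t\le w}\Lambda(t)h_t^{1-d}\Big).\tag{4}$$

To evaluate this, define
$$M(t)=\Lambda(t)\,(\epsilon^2t)^{-(d-1)/(2\nu+1)}.$$
The exponent of $t$ is $s(3-d)/((s-1)(2\nu+1))$. On $[\epsilon^{1/\nu},\epsilon^{1/s}]$, the maximum is therefore at the right endpoint for $d\le3$ and at the left endpoint for $d\ge3$. Substitution shows that it equals $M$.

Thus $W=\tilde O(M)$ for constant $\delta_1$. For $d=2$ and any $\delta_1$, the maximum in (4) is attained at $t=w$ up to constants, which gives
$$W=\tilde O\big(\min\{\delta_1^{-1/(2\nu+1)}M,\ n^{1+1/(2\nu)}\}\big).\tag{5}$$

## C Proof of the upper bounds in Theorems 2 and 3

We construct a predictor for Skeleton, combine independent attempts, and then choose the final positions.

**The predictor.** Fix $k\in[1,n]$. For each scale $t$, keep a partition of $\Omega$ into boxes, initially of side
$$H_t=\max\{H,\ (k\kappa'^2t)^{1/(2\nu+1)}\},\qquad H=(k\kappa'^2)^{1/(2\nu)},$$
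rounded as before. Note that $t_0\le H\le w$. Each box has a local regression.

For a probe made for a cube of side $t$, use the box of the $t$-th partition that contains the point. Abstain if $\omega\ge1$, and otherwise predict $\mu$. At an abstention, add the corrected value to the data. At a mistake, replace the box by its children, with empty data. Always abstain on the $\tilde O(1)$ probes of step 3.

**Lemma 5.** *With probability at least $3/4$ over the shift, $E\lesssim Lk$. If the shift is also valid, then*
$$U=\tilde O\Big(k+\max_{H\le t\le w}\Lambda(t)H_t^{1-d}\Big).$$
*In particular, $U+E=\tilde O(k^{-1/(2\nu+1)}M)$ if $d=2$, and $U+E=\tilde O(n)$ in any dimension if $k=\tilde\Theta(n)$.*

*Proof.* By (1), a prediction in a box that is not rough has error at most $2C\sqrt L\kappa'<2\kappa/3$. So each mistake at scale $t$ removes a different rough box of side at most $H_t$. If $t>t_0$, this box meets a hyperplane of the grid of side $t$.

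Sum (2) over the dyadic $h\le H_t$, using the total number of rough boxes when $t=t_0$. The expected count is $O(k)$ per scale, and Markov's inequality bounds $E$.

Each box causes $O(L)$ abstentions, and mistakes create at most $2^dE$ boxes. It remains to count the initial boxes that are used. For $t\ge H$, the patches of a cube meet $O((t/H_t)^{d-1})$ of them. Cubes of side $t<H$ lie in previously created cubes of side $H$, each of which meets $O(1)$ of them. Lemma 4 now gives the bound on $U$.

For $d=2$ the maximum is at $t=w$. For $k=\tilde\Theta(n)$ we have $H=\tilde\Theta(w)$. ∎

**Attempts.** An *attempt* runs Scout on Skeleton with a fresh shift. All attempts use the same targets and cells. An attempt is *good* if its shift is valid and, when it uses the predictor above, the event of Lemma 5 holds. We abandon an attempt that exceeds the round bound of Lemma 1 for good attempts.

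- *If $K+1\le L^3$,* make $K+1$ attempts with $\delta_1=(\delta/3)^{1/(K+1)}$ and a predictor that always abstains. Abandon an attempt at its first loss. With probability at least $1-\delta/3$, some attempt is good. It loses nobody, so at most $K$ agents are lost in total. For $d=2$, (5) gives $W=\tilde O(D)$, and the time is $\tilde O((1+\sigma^2/(N\epsilon^2))D)$.

- *If $K+1>L^3$,* then $\lambda\asymp K$. Make $a=\lceil\log_2(3/\delta)\rceil$ attempts with $\delta_1=1/4$ and $k=c\min\{K,n\}/L^2$. Abandon an attempt when it has lost more than $K/(2a)$ agents. For small $c$, a good attempt never does so. At most $K/2+a\le K$ agents are lost, and some attempt is good with probability at least $1-\delta/3$. Lemmas 1 and 5, with $W=\tilde O(M)$, give the bound of Theorem 2, and that of Theorem 3 for $K\ge n$.

For the remaining case of Theorem 3, make one attempt with $\delta_1=\delta/3$, always abstaining.

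**From visits to coverage.** Let the cells have diameter at most a small constant $\zeta\ge\sqrt d\,w$. Let $Z$ consist of $\lceil CL\rceil$ independent uniform points. Every visited point lies in $R_0$. After a good attempt, Lemma 3 shows that all of $Z\cap R_\epsilon$ has been visited, and that every point of $R_\epsilon$ is within $2\zeta$ of the centre of a visited cell.

Revisit each visited target $z$ along a tested route and take a fresh measurement $y_z$ of $\rho$. For a set $Y$ of cell centres, put
$$\hat F(Y)=\frac1{|Z|}\sum_{z\in Z\cap D_{r+2\zeta}(Y),\ z\text{ visited}}y_z .$$
There are $O(1)$ sets $Y$. Apply Hoeffding's inequality on the fixed sets $R_\epsilon\cap D_{r+2\zeta}(Y)$ and $R_0\cap D_{r+2\zeta}(Y)$, and a Gaussian tail bound to the fresh noise. Except with probability $\delta/3$, all $Y$ satisfy
$$\int_{R_\epsilon\cap D_{r+2\zeta}(Y)}\rho-\frac{\epsilon_\rho}4\ \le\ \hat F(Y)\ \le\ \int_{R_0\cap D_{r+2\zeta}(Y)}\rho+\frac{\epsilon_\rho}4 .$$

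Maximize $\hat F$ over sets of at most $N-K$ centres of visited cells, and send agents to visited points $X$ in the chosen cells. For every competitor $X'\subset R_\epsilon$, the set $D_r(X')$ lies in $D_{r+2\zeta}(Y')$ for some feasible $Y'$. The maximizer $Y$ satisfies $D_{r+2\zeta}(Y)\subset D_{r+3\zeta}(X)$.

Shrinking each Voronoi piece towards its centre shows that $\operatorname{vol}D_{r+3\zeta}(X)\le(1+3\zeta/r)^d\operatorname{vol}D_r(X)$. For small $\zeta$, the two volumes differ by at most $\epsilon_\rho/2$. Hence $F(X;R_0)\ge F(X';R_\epsilon)-\epsilon_\rho$. ∎

## D Proof of the lower bounds

Fix an algorithm that uses $T$ rounds and succeeds with probability at least $1-\delta$. In the Matérn setting, call $\{x\in\Omega:x_2\ge3/4\}$ the *room*. Let $\rho$ be smooth, zero for $x_2\le0.8$ and one for $x_2\ge0.85$. If the room lies in $R_\epsilon$, success requires an agent to reach it.

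### D.1 A wall with a hidden door

**Lemma 6.** *If $K\le cM$, then $NT\gtrsim(1+\sigma^2/\epsilon^2)M$.*

*Proof.* *The wall.* Choose $t\in[C\epsilon^{1/\nu},\epsilon^{1/s}]$ with $M(t)\asymp M$. Define $\ell$ and $A$ by $A=c\ell^s$ and $t=2\epsilon\ell/A$. Then $\ell\asymp1/\Lambda(t)$ is small, $t\le\ell$, and $A\ge2\epsilon$.

Let $v$ be smooth and nonincreasing, equal to $2$ on $[0,\frac18]$, to $0$ on $[\frac14,\frac12]$, and to $-2$ on $[\frac58,1]$. Put
$$p(x)=\cos(x_1/\ell)+v(x_2),\qquad q_0=A(p^2-\tfrac14),$$
with a smooth cutoff outside $\Omega$, and take $x_0=0$. By (S4), $\|q_0\|_{H^s}\le B/2$. The safe set consists of two interlocking combs. The comb $\{p\ge\frac12\}$ contains the seed, and the comb $\{p\le-\frac12\}$ contains the room.

*The doors.* Write $x=(x_1,y)$. Choose a period $[2j\pi\ell,2(j+1)\pi\ell]\subset[0,1]$ and a point $y_0$ whose $x_2$-coordinate lies in $[0.3,0.45]$. Let $z=x_1-(2j+\frac13)\pi\ell$. On the line $y=y_0$,

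- $q_0\ge\epsilon$ for $z\in[-\pi\ell/3,-t]\cup[\pi\ell/2,2\pi\ell/3]$;
- $q_0\ge-2\epsilon|z|/t$ everywhere.

Let $I$ be the least integer with $2^It\ge\pi\ell/2$, and let $h=C'(\epsilon^2t)^{1/(2\nu+1)}$. Taking $C$ large relative to $C'$ ensures $h\le t$. The door is the function
$$\sum_{i=0}^I3\cdot2^i\epsilon\ \psi_i\Big(\frac z{2^it}\Big)\,\chi\Big(\frac{y-y_0}{2^ih}\Big).$$
Here the bumps are smooth, with values in $[0,1]$:

- $\chi(0)=1$, and $\chi$ is supported in the unit ball;
- $\psi_0=1$ on $[-1,1]$, with support in $(-\frac54,\frac54)$;
- $\psi_1=\psi_2=\cdots$ equal $1$ on $[\frac12,1]$, with support in $(\frac14,\frac54)$.

By (S4), term $i$ has squared norm $\lesssim\epsilon^2th^{-(2\nu+1)}4^{-i(\nu-1)}$. As $\nu>1$, the door has norm at most $B/2$ for large $C'$.

Adding the door makes $q\ge\epsilon$ on the segment $y=y_0$, $z\in[-\pi\ell/3,2\pi\ell/3]$. One end connects to the seed within $\{p\ge1\}$, and the other to the room within $\{p\le-1\}$. So the room lies in $R_\epsilon$.

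The terms with $i\ge1$ are supported where $v=0$ and $0<z<5\pi\ell/4$, hence in $\{p<\frac12\}$. Call the support of term $0$ the *mouth*. Varying $j$, and taking $y_0$ on a grid of spacing $3h$, gives $M'\asymp\ell^{-1}h^{1-d}\asymp M$ doors with disjoint mouths.

*Testing.* Let $\mathbb P_0$ be the law of the run under $q_0$. Let $\mathbb P_e$ be the law when agents are lost according to $q_0$, but measurements include door $e$. Let $\mathcal A_e$ be the event that an agent is lost in mouth $e$.

The true run with door $e$ can be coupled to agree with $\mathbb P_e$ until $\mathcal A_e$ occurs, and it cannot reach the room earlier. Thus $\mathbb P_e(\mathcal A_e)\ge7/8$. On the other hand, the average of $\mathbb P_0(\mathcal A_e)$ over $e$ is at most $\delta+K/M'\le1/4$. So the average total variation distance is at least $1/2$.

Each measurement lies in at most one mouth, which gives
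$$\sum_e\mathrm{TV}(\mathbb P_0,\mathbb P_e)\le NT,\qquad\sum_e\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le\frac{9\epsilon^2NT}{2\sigma^2}\quad(\sigma>0).$$
The first bound, together with Pinsker's inequality applied to the second, proves the lemma. ∎

### D.2 Gates in series

A *gate system* has a constraint $q_0$, a goal set, and disjoint zones $O_1,\dots,O_J$. Zone $O_j$ contains a closed *gate* $\Sigma_j$ covered by $m$ tiles, and each tile has a *mine*. We require the following.

1. A path from $x_0$ in $\{q_0\ge0\}$ meets $\Sigma_j$ before entering a later zone or the goal.
2. A mine of gate $j$ is a function with values in $[-3\epsilon,0]$, supported in $O_j$. Adding it to $q_0$ makes its tile unsafe. Each point lies in the support of $O(1)$ mines.
3. Adding at most $G$ mines from distinct gates gives an admissible instance on which success requires reaching the goal.

**Lemma 7.** *Let $J\ge2G$. Suppose that either (a) $G=2(K+1)$ and $(256m)^{K+1}\delta<1$, or (b) $G=256m(K+1)$. Then*
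$$T\gtrsim\frac{(K+1)J}G\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big).$$

*Proof.* *Slow gates.* Let $\tau_j$ be the first round in which an agent reaches $\Sigma_j$. Let $n_j$ count the measurements in $O_j$ in earlier rounds. Call gate $j$ *slow* if $\tau_j=\infty$ or $n_j>n_*:=c\sigma^2/\epsilon^2$.

Rounds contributing to $n_j$ lie in $[\tau_{j-1},\tau_j)$, and these intervals are disjoint. In a successful run, each slow gate therefore accounts for at least $\max\{1,n_*/N\}$ rounds of its own.

*A random instance.* Put $g=\lfloor J/(2G)\rfloor$ and form $G$ blocks of $2g$ consecutive gates. In each block, independently place one uniformly random mine.

Let $\mathcal F_a$ record the mines of the first $a$ blocks and the transcript up to the choice of paths in the first round that reaches the last gate of block $a$. If there is no such round, it records the whole transcript. Later mines are independent of $\mathcal F_a$. Define two $\mathcal F_a$-measurable events:

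- $\mathrm{Slow}_a$: at least $g/2$ of the first $g$ gates of block $a$ are slow.
- $\mathrm{Hit}_a$: in that round or earlier, the block's mine destroys an agent that has not passed the block's last gate.

We claim that, conditionally on $\mathcal F_{a-1}$,
$$\Pr(\mathrm{Slow}_a)\ge\tfrac14\qquad\text{or}\qquad\Pr(\mathrm{Hit}_a)\ge\tfrac1{64m}.\tag{6}$$

*Proof of (6).* Let $\mathbb P_0$ be the conditional law with no mines in block $a$ or later. If $\mathbb P_0(\mathrm{Slow}_a)\ge1/2$, the first alternative holds, because a mine in the second half of the block does not affect this event. Otherwise, summing over the first $g$ gates,
$$\sum_j\mathbb P_0(j\text{ not slow})\ge g/4 .$$

Fix such a gate $j$. Let $\mathbb P_{j,i}$ be the law in which mine $(j,i)$ changes measurements but destroys nobody. Stop the transcript when the paths of round $\tau_j$ are chosen, or just before $n_j$ would exceed $n_*$, or at the end of the run. For the likelihood ratios $Y_i=d\mathbb P_{j,i}/d\mathbb P_0$ of this stopped transcript,
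$$\sum_i\mathbb E_0(1-\sqrt{Y_i})^2\le\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,i})\le Cn_*\epsilon^2/\sigma^2\le\tfrac1{32}.$$
If $\sigma=0$, then $n_*=0$ and every $Y_i$ equals $1$. In either case, $\mathbb P_0(\min_iY_i<1/4)\le1/8$.

When $j$ is not slow, let $i^*$ be a tile containing the first point at which the lowest-numbered arriving agent meets $\Sigma_j$. Then
$$\sum_i\mathbb P_{j,i}(j\text{ not slow},\ i^*=i)\ge\tfrac14\big(\mathbb P_0(j\text{ not slow})-\tfrac18\big).$$
The true run with mine $(j,i)$ agrees with $\mathbb P_{j,i}$ until this mine destroys an agent, so the event on the left implies $\mathrm{Hit}_a$. Averaging over the $2gm$ mines proves (6).

*Conclusion.* Suppose that $T<(K+1)(g/2)\max\{1,n_*/N\}$. Then $K+1$ events of either kind imply failure.

In case (a), use backward induction and (6). If $i$ further slow blocks or $j$ further hits suffice for failure, and $i+j$ blocks remain, then failure has conditional probability at least $4^{-i}(64m)^{-j}$. So the run fails with probability at least $(256m)^{-(K+1)}>\delta$.

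In case (b), the number of blocks with either event stochastically dominates a binomial variable of mean $4(K+1)$. It is at least $2(K+1)$ with probability at least $1/2>\delta$. Both cases are contradictions. ∎

**Lemma 8.** *If $G=J$, then $T\gtrsim J/\big(m\log(2J(K+1))\big)$.*

*Proof.* We may assume $T\le J$. Mine an independent uniform tile of every gate, and let $g=\lceil m\log(2J(K+1))\rceil$.

At the start of a round, let $j$ be the first gate not yet reached. Condition on the history and on the mines up to $j$. The later mines are still independent and uniform. Call a path *ambitious* if it would reach $\Sigma_{j+g}$ in their absence. Such a path actually gets there with probability at most $e^{-g/m}$, and otherwise its agent is lost.

Consider the first $K+1$ ambitious paths of each round, or all of them if there are fewer. With probability at least $1-T(K+1)e^{-g/m}\ge1/2$, all of these fail. On this event, a successful run has at most $K$ ambitious paths per round, so it advances by at most $g$ gates per round. Hence $Tg\ge J$. ∎

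### D.3 Proof of Theorem 1(b)

Take junctions $x_0,\dots,x_J$, with goal $x_J$. Join consecutive junctions by two branches with five inner vertices each. These ten vertices form a zone, and the two middle vertices are the $m=2$ tiles of its gate. Use the graph metric and $L_q=\epsilon$.

For a branch $e$, let $f_e$ take the values $\frac13(1,2,3,2,1)$ on its inner vertices and vanish elsewhere. With $G=512(K+1)$, use the kernel
$$\tfrac12+a\sum_ef_e(x)f_e(x'),\qquad a=18G\epsilon^2/B^2\le\tfrac12 .$$
Let $q_0=2\epsilon$, and let the mines be $-3\epsilon f_e$. With at most $G$ mines, the squared norm is at most $8\epsilon^2+9G\epsilon^2/a\le B^2$. The mine-free branches put $x_J$ in $R_\epsilon$. Lemma 7(b) gives $T\gtrsim J$.

The variance threshold $\eta$ in Theorem 1 satisfies $\eta\asymp a$. After any one observation, the posterior kernel has diagonal $O(\eta)$ and rank at most $2J+1$. Bounding the determinant by the trace gives $2^{\Gamma-1}\le(1+C\Gamma/J)^{2J+1}$, so $\Gamma\lesssim J$. ∎

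### D.4 Proof of the lower bounds in Theorems 2 and 3

**The corridor.** Let $\ell=C\epsilon^{1/s}$ with $C$ large. Take a serpentine path through all points of $\ell\mathbb Z^d\cap[\frac14,\frac12]^d$ that ends in the layer of largest $x_2$, and continue it straight to the room. Let $x_0$ be its starting point.

By mollification, choose $q_0$ with values in $[-\epsilon,\epsilon]$ as follows. It equals $\epsilon$ within sup-distance $\ell/8$ of the path or the room. It equals $-\epsilon$ at points of $\Omega$ at sup-distance at least $\ell/4$ from both. By (S4), its norm is at most $B/2$.

Along the middle third of each grid edge of the path, place consecutive slabs of thickness $h$ and lateral half-width $0.3\ell$. These are $J\asymp\ell^{1-d}/h$ disjoint zones. The gate of a zone is its central cross-section of half-width $\ell/4$. Divide it into $m=(\ell/2b)^{d-1}$ tiles of side $b$, where $h\le b\le\ell/32$.

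A mine equals $-2\epsilon$ on its tile. It is supported in the middle half of the slab and, laterally, in the doubled tile. One mine per gate can always be bypassed within $\{q=\epsilon\}$. By (S4), we obtain a gate system whenever
$$G\,\epsilon^2h^{1-2s}b^{d-1}\le c .\tag{7}$$

**Theorem 3.** Take $h=b=\ell/32$ and $G=J\asymp n$. Then (7) holds by the choice of $\ell$, and Lemma 8 gives $T\gtrsim n/L$. Together with Lemma 6, this proves the lower bound.

**Theorem 2.** Lemma 6 supplies the second term. If $K+1\ge cn$, then $D\asymp n\le M$, and the lower bound just proved suffices.

Otherwise, put $b=\ell/(2m)$ and choose $h$ to give equality in (7). Then
$$J\asymp M\,(m/G)^{1/(2\nu+1)},$$
and $h\le b\le\ell/32$ holds provided $16\le m\le c(n/G)^{1/(2\nu)}$. There are two cases.

- If $\delta^{-1/(K+1)}<2^{13}$, then $\lambda\asymp K+1$. Take $m=16$ and $G=256m(K+1)$, so that $J\asymp D$. We use Lemma 7(b).
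- If $\delta^{-1/(K+1)}\ge2^{13}$, then $K+1\lesssim L$. Take $G=2(K+1)$ and $m=\lfloor\min\{\delta^{-1/(K+1)}/512,\ c(n/G)^{1/(2\nu)}\}\rfloor$, so that $J=\tilde\Theta(D)$. We use Lemma 7(a).

In both cases the conditions on $m$ hold and $J\ge2G$, if the constant in $K+1<cn$ is small enough. Lemma 7 gives $T\gtrsim J\,(1+\sigma^2/(N\epsilon^2))$, which supplies the first term. ∎
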